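# A Short Proof of Exactness on Rings for Optimal Water Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pump scheduling in a water network is non-convex because the pressure lost in a pipe is quadratic in its flow. Singh and Kekatos relax this law to an inequality and penalize the absolute pressure differences. Their main theorem states that if every cycle of the network is a ring of consumers with a common pressure limit, then the flows of every minimizer are consistent with the true hydraulic equations. We prove this theorem, and the ring lemma behind it, by a single comparison. One constant is subtracted from the flows around a ring so that the hydraulic law holds. The node that ends up lowest turns out to be no lower than it was before. This inequality both verifies the pressure limits and compares the penalties. Beyond elementary inequalities, the proof uses only the intermediate value theorem.

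**Index Terms.** Optimal water flow, penalized convex relaxation, exactness, loop flow correction.

## I. Introduction

Pumping is a major expense for water utilities, and elevated tanks allow some of it to be moved to hours when electricity is cheap. Finding the cheapest schedule is the optimal water flow (OWF) problem. Even with all on/off decisions fixed, the pressure-loss equations make it non-convex. They are therefore often relaxed, which raises the question of whether the computed flows can occur in the physical network.

Earlier work on such relaxations can be divided into three groups. The first uses second-order cone relaxations and lets pressure-reducing valves absorb the slack [2], [3]. The second tightens polyhedral relaxations to obtain bounds on general networks [4]. The third adds a penalty that removes the slack. Singh and Kekatos introduced this approach for OWF in [1]. They later applied it to gas and water flow problems on networks with edge-disjoint cycles [5]–[7]. Those later theorems take the injections as given and assume that a physical solution exists. They do not address the minimum-pressure requirements of OWF.

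This note concerns the main result of [1], namely its Theorem 2 together with its Lemma 3, where the difficulty lies. The only proof we know is the original one. It first splits a ring into two parallel flow paths, and then builds an auxiliary point that gathers all slack in one pipe. A second auxiliary point moves flow from one path to the other. Whenever a flow changes sign, the paths are redrawn and that step is repeated. A spanning tree and a rank argument then give the theorem.

The simplification offered here is twofold. First, the ring lemma is proved with one auxiliary point and one key inequality, (12). There is no normalization of the slack, no tracking of flow reversals, and no iteration. Second, the theorem is deduced by shifting pressures across bridges, with no linear algebra. Sections II–IV set up the model, Section V states the results, and Section VI works an example. The appendix contains complete proofs, which invoke no result of [1].

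Several ingredients are borrowed. Balancing a loop by a constant flow correction goes back to Cross [8]. The proof of [5, Th. 2] replaces the relaxed flows on a cycle by the physical ones and compares the pressure drops on the forward pipes. Evaluating the penalty of a ring as twice its total pressure drop appears in [1], and the bridge argument is standard. What we add is to make the comparison at the lowest node of the *corrected* ring. There it also yields the pressure limits, which makes the intermediate constructions unnecessary.

## II. Water Network Modeling

We use the model of [1]. That paper encodes logical conditions by binary variables and a sufficiently large constant $M$. Here the conditions are written out directly.

The network is a graph $\mathcal G=(\mathcal M,\mathcal P)$ operated over periods $t=1,\dots,T$. Its edges are pumps, forming the set $\mathcal P_a$, and pipes, forming the set $\bar{\mathcal P}_a$. Let $d_{mn}^t=-d_{nm}^t$ be the flow from node $m$ to a neighbor $n$. The injection at $m$ is

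$$d_m^t=\sum_{n\sim m}d_{mn}^t. \tag{1}$$

A node hosting neither a reservoir nor a tank has a prescribed injection $d_m^t\le0$. A reservoir has $d_m^t\ge 0$. A tank of cross-section $A_m$ has a level that starts from a given $\ell_m^0$ and, over periods of length $\delta$, obeys

$$\ell_m^t=\ell_m^{t-1}-\frac{\delta\, d_m^t}{A_m},\qquad \underline\ell_m\le \ell_m^t\le\overline\ell_m,\qquad \ell_m^T=\ell_m^0. \tag{2}$$

Each pump has a status $x_{mn}^t\in\{0,1\}$. When $x_{mn}^t=1$, its flow must lie in $[\underline d_{mn},\overline d_{mn}]$. Otherwise water passes freely through a bypass. A collection $\mathbf u=(\mathbf x,\mathbf d)$ of statuses and flows meeting all these requirements is called a *schedule*.

Let $h_m^t$ be the pressure at node $m$. A pipe with loss coefficient $c_{mn}=c_{nm}\ge0$ and a pump with gain $b_{mn}$ impose, respectively,

$$h_m^t-h_n^t=c_{mn}\,d_{mn}^t\,|d_{mn}^t|,\qquad (m,n)\in\bar{\mathcal P}_a, \tag{3}$$

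$$h_n^t-h_m^t=b_{mn}\,x_{mn}^t,\qquad (m,n)\in\mathcal P_a. \tag{4}$$

The pressures are also subject to the limits

$$
\begin{aligned}
h_m^t&\ge \underline h_m &&\text{at every node},\\
h_m^t&\ge \overline\ell_m &&\text{at a tank with } d_m^t<0,\\
h_m^t&\le \ell_m^t &&\text{at a tank with } d_m^t>0,\\
h_m^t&\le \bar h_m &&\text{at a reservoir with } d_m^t>0.
\end{aligned} \tag{5}
$$

## III. Problem Formulation

With electricity prices $\pi_t$ and consumption coefficients $\kappa_{mn}$, a schedule costs

$$f(\mathbf u):=\sum_{t=1}^T\sum_{(m,n)\in\mathcal P_a}\pi_t\,\kappa_{mn}\,x_{mn}^t\,d_{mn}^t .$$

We only need that $f$ depends on the pump variables alone. The OWF problem optimizes over schedules $\mathbf u$ and pressures $\mathbf h$:

$$\min\ f(\mathbf u)\quad\text{subject to (3), (4), (5)}. \tag{P1}$$

For a fixed schedule, (3)–(4) form a linear system in the pressures. The schedule is *consistent at time $t$* if this system has a solution for period $t$. Let $\mathcal H(\mathbf u)$ be the set of all $\mathbf h$ satisfying (3)–(5) in every period. Thus $(\mathbf u,\mathbf h)$ is feasible for (P1) exactly when $\mathbf h\in\mathcal H(\mathbf u)$.

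## IV. Convex Relaxation

The relaxation allows a pipe to lose more pressure than friction accounts for. It replaces (3) by the following requirement, imposed for both orientations of every pipe:

$$h_m^t-h_n^t\ge c_{mn}(d_{mn}^t)^2\qquad\text{whenever } d_{mn}^t>0. \tag{6}$$

A pipe with zero flow is unconstrained, since its binary direction variable in [1] may take either value. The resulting problem is called (P2) in [1].

A pipe is *exact* at time $t$ if it satisfies (3). Under (6), every pipe satisfies

$$|h_m^t-h_n^t|\ge c_{mn}(d_{mn}^t)^2,\quad\text{with equality if and only if it is exact}. \tag{7}$$

Consequently, a set of pipes is exact as soon as the sum of the left sides of (7) is at most the sum of the right sides.

## V. Penalized Convex Relaxation

The penalty of [1] is

$$g(\mathbf h):=\sum_{t=1}^T\sum_{(m,n)\in\bar{\mathcal P}_a}|h_m^t-h_n^t|. \tag{8}$$

For an arbitrary $\lambda>0$, the penalized problem is

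$$\min\ f(\mathbf u)+\lambda g(\mathbf h)\quad\text{subject to (4), (5), (6)}. \tag{P3}$$

### A. Feasibility

The statements in this subsection are due to Singh and Kekatos and are proved in the appendix. The first holds on any network.

**Theorem 1** ([1, Th. 1 and Cor. 1]). *Let $(\mathbf u,\mathbf h)$ minimize (P3). If $\mathcal H(\mathbf u)\neq\emptyset$, then $\mathbf h\in\mathcal H(\mathbf u)$, so $(\mathbf u,\mathbf h)$ is feasible for (P1).*

Cycles are understood without regard to edge directions. A *ring* is a cycle with a distinguished node, its *root*, such that each of its other nodes has degree two in $\mathcal G$. We call a ring *admissible* if

- its nodes share one value $\underline h$ of the limit $\underline h_m$;
- no node of it other than the root hosts a tank or a reservoir; and
- none of its edges is a pump.

**Lemma 1** ([1, Lemma 3]). *At any minimizer of (P3), every pipe of an admissible ring is exact in every period.*

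Lemma 1 assumes nothing about the rest of the network, and it allows zero flows, zero demands, and lossless pipes. It leads to the main theorem.

**Theorem 2** ([1, Th. 2]). *Suppose every cycle of $\mathcal G$ is an admissible ring. If $(\mathbf u,\mathbf h)$ minimizes (P3), then $\mathbf u$ is consistent at every time $t$.*

**Corollary 1** ([1, Cor. 2]). *Suppose in addition that either all lower limits or all upper limits in (5) are dropped from both problems. Then every minimizer of (P3) is feasible for (P1).*

### B. Optimality

Suppose a minimizer $(\mathbf u,\mathbf h)$ of (P3) is feasible for (P1), and let $(\mathbf u^\star,\mathbf h^\star)$ minimize (P1). The latter point is feasible for (P3), and $g\ge0$. This gives the standard penalty estimate

$$f(\mathbf u^\star)\le f(\mathbf u)\le f(\mathbf u^\star)+\lambda g(\mathbf h^\star). \tag{9}$$

In the setting of Corollary 1, the optimality gap therefore tends to zero with $\lambda$.

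## VI. Numerical Example

Consider a triangle on nodes $0,1,2$, with unit loss coefficients and $T=1$. Node $0$ is a reservoir with $\bar h_0=50$. Nodes $1$ and $2$ consume $8$ and $1$ units, and $\underline h=14$. The table lists two feasible points of (P3), with flows measured along $0\to1\to2\to0$.

| | Flows | $(h_0,h_1,h_2)$ | Penalty |
|---|---|---|---|
| Inexact point | $(6,-2,-3)$ | $(50,14,41)$ | $72$ |
| After subtracting $1$ from each flow | $(5,-3,-4)$ | $(50,25,34)$ | $50$ |

The second point is exact, and it is the one that the proof of Lemma 1 constructs from the first. The pressure at node $2$ falls, so feasibility cannot be checked by comparing the two points node by node. The lowest pressure rises, however, and under a common limit that is enough.

The common limit cannot be omitted from Theorem 2. Raise $\underline h_2$ to $41$. The first point remains feasible, and (P3) has a minimizer because its sublevel sets are compact. The only consistent flows are $(5,-3,-4)$, and for them (6) forces $h_2\le34$. Every minimizer is therefore inconsistent.

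## VII. Conclusions

Exactness on an admissible ring comes from one fact: the physical state keeps the lowest pressure on the ring as high as possible. That makes it the best choice for the pressure limit and for the penalty at the same time. The exponent two plays no role. The proofs are unchanged if $d|d|$ and $d^2$ are replaced by $\operatorname{sign}(d)|d|^\gamma$ and $|d|^\gamma$ for any $\gamma>0$, which includes the Hazen–Williams law.

## Appendix

**Proof of Theorem 1.** Take $\hat{\mathbf h}\in\mathcal H(\mathbf u)$. The point $(\mathbf u,\hat{\mathbf h})$ is feasible for (P3) and has the same pumping cost as the minimizer. Hence

$$g(\mathbf h)\le g(\hat{\mathbf h})=\sum_{t=1}^T\sum_{(m,n)\in\bar{\mathcal P}_a}c_{mn}(d_{mn}^t)^2 .$$

By (7), all pipes are exact, so $\mathbf h\in\mathcal H(\mathbf u)$. ∎

**Proof of Lemma 1.** Fix a period and drop its superscript. Number the nodes $0,1,\dots,k$ around the ring, with both $0$ and $k$ denoting the root. Let $q_i$ be the flow from $i-1$ to $i$, and let $c_i$ be the coefficient of that pipe. A non-root node $i$ has injection $q_{i+1}-q_i\le0$, so

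$$q_1\ge q_2\ge\dots\ge q_k. \tag{10}$$

Put $\Phi(s):=\sum_{i=1}^k c_i(q_i-s)|q_i-s|$. Numbering the ring in the opposite direction negates $\Phi(0)$, so we may assume $\Phi(0)\ge0$. Since $\Phi$ is continuous and is nonpositive for large $s$, it has a zero $s\ge0$. In this period, replace the flows and pressures on the ring by

$$\hat q_i:=q_i-s,\qquad \hat h_j:=h_0-\sum_{i\le j}c_i\,\hat q_i|\hat q_i|, \tag{11}$$

and change nothing else. Because $\Phi(s)=0$, we have $\hat h_k=\hat h_0=h_0$. So the root keeps its pressure, and every pipe of the ring is exact at the new point.

Let $r\in\{0,\dots,k\}$ be the number of positive $\hat q_i$. By (10) these are the first $r$, so $\hat h$ is nonincreasing from node $0$ to node $r$ and nondecreasing from $r$ to $k$. For $i\le r$ we have $q_i\ge\hat q_i>0$. Summing (6) over these pipes gives

$$h_0-h_r\ \ge\ \sum_{i\le r}c_iq_i^2\ \ge\ \sum_{i\le r}c_i\hat q_i^2\ =\ h_0-\hat h_r. \tag{12}$$

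Thus $\hat h_j\ge\hat h_r\ge h_r\ge\underline h$ for all $j$, and non-root nodes have no other pressure limit. All injections and pump variables are unchanged, and no edge outside the ring meets a non-root node. The new point is therefore feasible for (P3).

The objective changes only through the ring's share of the penalty, which goes from $V:=\sum_i|h_{i-1}-h_i|$ to $\hat V:=\sum_i|\hat h_{i-1}-\hat h_i|$. Using in turn the triangle inequality on the two arcs between the root and $r$, inequality (12), the shape of $\hat h$, and optimality, we get

$$V\ \ge\ 2(h_0-h_r)\ \ge\ 2(h_0-\hat h_r)\ =\ \hat V\ \ge\ V. \tag{13}$$

So equality holds throughout (12) and (13). If $s=0$, then $V=\hat V=\sum_{i=1}^k c_iq_i^2$. If $s>0$, equality in (12) forces $c_i=0$ for all $i\le r$, so $V=\hat V=0$. Either way $V\le\sum_{i=1}^k c_iq_i^2$, and by (7) every pipe of the ring is exact at the minimizer. ∎

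**Proof of Theorem 2.** Start from the minimizer's pressures in period $t$. By Lemma 1, they satisfy the equation of every edge that lies on a cycle. Every other edge is a bridge. Adding a constant to all pressures on one side of a bridge changes the difference across that edge and across no other. For each bridge in turn, choose the constant that makes its equation (3) or (4) hold. The resulting pressures solve (3)–(4). ∎

**Proof of Corollary 1.** Dropping limits only removes conditions to be checked in the proofs above, so both theorems still apply. Theorem 2 gives a solution of (3)–(4) in every period. The remaining limits all point in one direction, so they are met after adding a suitable common constant to all pressures. Hence $\mathcal H(\mathbf u)\ne\emptyset$, and Theorem 1 gives the claim. ∎

## References

[1] M. K. Singh and V. Kekatos, "Optimal scheduling of water distribution systems," *IEEE Trans. Control Netw. Syst.*, 2020. arXiv:1806.07988.

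[2] D. Fooladivanda and J. A. Taylor, "Optimal pump scheduling and water flow in water distribution networks," in *Proc. IEEE Conf. Decision and Control*, 2015.

[3] D. Fooladivanda, A. D. Domínguez-García, and P. W. Sauer, "Utilization of water supply networks for harvesting renewable energy," arXiv:1808.05046, 2018.

[4] B. Tasseff, R. Bent, C. Coffrin, C. Barrows, D. Sigler, J. Stickel, A. S. Zamzam, Y. Liu, and P. Van Hentenryck, "Polyhedral relaxations for optimal pump scheduling of potable water distribution networks," arXiv:2208.03551, 2022.

[5] M. K. Singh and V. Kekatos, "Natural gas flow equations: Uniqueness and an MI-SOCP solver," arXiv:1809.09025, 2018.

[6] M. K. Singh and V. Kekatos, "On the flow problem in water distribution networks: Uniqueness and solvers," arXiv:1901.03676, 2019.

[7] M. K. Singh and V. Kekatos, "Natural gas flow solvers using convex relaxation," arXiv:1906.01711, 2019.

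[8] H. Cross, "Analysis of flow in networks of conduits or conductors," Bulletin No. 286, Engineering Experiment Station, Univ. of Illinois, 1936.
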